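# SurvFloor : How Many Outputs Does Survival Causal Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of the Conditional Average Treatment Effect (CATE) on a survival probability are justified by inequalities that bound their squared error, the PEHE, by an excess risk. These inequalities concern a continuous-time likelihood, whereas the trained networks have a finite number $m$ of outputs. We determine the error that remains at zero excess risk when the censoring law is unknown. Let the event and censoring hazards have Hölder smoothness $\alpha,\beta\ge0$ in time, and put $s=1+\alpha+\beta$. The smallest worst-case PEHE over all convex losses with $m$ outputs has order $m^{-2s}$. If the loss may be tuned to the population, as a learned time grid is, the order becomes $m^{-2s-1}$. A random multilevel grid attains this second rate without looking at the data. The matching lower bound follows from a general variance inequality for convex M-estimators. The discretized likelihood of SurvCaus cannot go below order $m^{-2}$ on any grid.

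## 1 Introduction

The benefit of a treatment for a patient is often summarized by one number, the change in the probability of being alive at a given horizon. Without censoring, a network with one output per arm can learn this number by binary regression. With a known censoring law, inverse weighting does the same.

Usually the censoring law is unknown and varies between patients. SurvCaus, by Abraich, Guilloux and Hanczar [1], handles this by fitting the whole survival distribution. Its authors bound the Precision in Estimation of Heterogeneous Effect (PEHE) by the excess risks of the censored likelihood in the two arms. They then discretize time and train a softmax layer. They report that performance is sensitive to the number of bins, and that a Kaplan–Meier quantile grid works better than a regular one.

Their guarantee has no term for the number of outputs. We ask what that term must be. *How small can the PEHE be at the exact optimum of a loss with $m$ outputs, and how much is gained by adapting the loss to the population?* We do not require the outputs to represent bins, hazards or a distribution. They only have to yield the CATE after some final transformation.

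**Contributions.** This paper provides:

- The sharp order $m^{-2s}$ for convex losses fixed in advance. The lower bound also covers nonconvex losses with continuous minimizers, and arbitrary losses with $m$ output bits (see Sections 3 and 4.1).
- The sharp order $m^{-2s-1}$ for convex losses chosen with full knowledge of the population. The main tool is an average-case lower bound for low-dimensional convex M-estimators, which is not specific to survival analysis (see Section 4.2).
- Explicit quadratic losses attaining both rates, with PEHE bounds in terms of excess risks, and an exact comparison with SurvCaus (see Sections 5 and 6).

## 2 Related works

Bounds on the PEHE by a training risk were developed for uncensored outcomes in [2] and carried to survival outcomes in [1]. Networks with a finite time grid include DeepHit [3], Nnet-survival [4] and the models of Kvamme and Borgan [5], who compare grids by simulation. The inconsistency of life-table estimators on grouped data is classical [6]. The continuous-time censored likelihood is a proper score [7]. Recent work constructs other proper scores from the censoring law [8] and studies elicitability under censoring at a fixed horizon [9]. These works analyze particular losses or a known censoring mechanism.

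Lower bounds over all losses belong to property elicitation. Level sets of minimizers are convex [10], and dimension bounds are known for identifiable reports [11, 12] and for convex surrogates [13, 14]. These bounds concern exact consistency. Quantitative bounds are known for linear statistics [15] and linear scores [16]. To our knowledge, no rate in the number of outputs was known under unknown censoring. Moreover, the subgradient method of [13, 14] finds a bad distribution after the loss has been fixed, so it does not bound the error of a tuned loss.

Several of our tools are borrowed. Section 4.1 uses that subgradient method, the Hobby–Rice map [17], and the Borsuk–Ulam argument of nonlinear width theory [18]. Paired perturbations of two nuisance functions are standard in semiparametric lower bounds [19]. Section 4.2 combines the density formula for objective perturbation [20] with a second-order information bound in the style of Bhattacharyya [21]. Section 5 uses the least-squares contrast for hazards [22], the product form of the bias of projection estimators [23], and multilevel Monte Carlo [24]. The gain from randomization parallels Bakhvalov's theorem for quadrature [25].

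## 3 Problem Statement and Background

### 3.1 Notations and context

Each individual has features $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$, a survival time $Y$ and a censoring time $C$. We scale the horizon to $1$ and observe $X$ together with
$$O=(T,Y^c,\delta),\qquad Y^c=Y\wedge C\wedge1,\qquad \delta=\mathbf 1\{Y\le C\wedge 1\}.$$
As in [1], we assume consistency of potential outcomes, ignorability, $0<\mathbb P(T=1\mid X)<1$, and independence of $Y$ and $C$ given $(X,T)$.

Let $\lambda_t(x,\cdot)$ and $\mu_t(x,\cdot)$ be the hazards of $Y$ and $C$ on $[0,1]$ given $X=x$ and $T=t$. Put
$$\bar F_t(x,y)=e^{-\int_0^y\lambda_t},\qquad R_t(x,y)=e^{-\int_0^y(\lambda_t+\mu_t)}.$$
In arm $t$, observed events have density $\lambda_tR_t$, censorings before the horizon have density $\mu_tR_t$, and $Y^c=1$ has probability $R_t(x,1)$. The target is
$$\mathrm{CATE}(x)=\bar F_1(x,1)-\bar F_0(x,1).$$

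Fix $M\ge2$. Let $\Sigma_0$ be the set of measurable functions from $[0,1]$ to $[0,M]$. For $a>0$ and $k=\lceil a\rceil-1$, let $\Sigma_a$ consist of those $f\in\Sigma_0$ whose first $k$ derivatives are bounded by $M$ and which satisfy $|f^{(k)}(y)-f^{(k)}(z)|\le M|y-z|^{a-k}$.

**Assumption 3.1.** For all $x$ and $t$, $\lambda_t(x,\cdot)\in\Sigma_\alpha$ and $\mu_t(x,\cdot)\in\Sigma_\beta$.

Write $Q_x$ for the law of $O$ given $X=x$, and $\mathcal Q$ for the set of all such conditional laws allowed by our assumptions. A *population* $p$ is a law of $(X,O)$, in any dimension $d$, with $Q_x\in\mathcal Q$ for all $x$. Throughout,
$$s=1+\alpha+\beta.$$
The constants $c,C>0$ and those implicit in $\asymp$ depend only on $(\alpha,\beta,M)$.

### 3.2 Problem formulation

We separate the last layer of a network and its loss from the layers that precede it.

**Definition 3.2.** A *head* $\mathsf H$ with $m$ outputs consists of a Borel set $\mathcal U\subset\mathbb R^m$, a Borel loss $L(u,o)\in(-\infty,+\infty]$ for $u\in\mathcal U$, and a Borel link $\psi:\mathcal U\to\mathbb R$. For every $Q\in\mathcal Q$, the risk $\mathbb E_QL(u,O)$ must exist in $(-\infty,+\infty]$ and attain a finite minimum. Its set of minimizers is denoted by $\Gamma(Q)$. The head is

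- *convex* if $\mathcal U=\mathbb R^m$, each $L(\cdot,o)$ is convex and lower semicontinuous, and $L(u,o)\ge-b(o)(1+|u|)$ for some $b$ integrable under every $Q\in\mathcal Q$;
- *stable* if some selection $\gamma(Q)\in\Gamma(Q)$ is continuous in total variation;
- *discrete* if $\mathcal U=\{0,1\}^m$.

Infinite values allow convex constraints, such as a probability simplex. Some restriction on heads is needed, since one unrestricted real output can encode an entire distribution [11].

A predictor is a measurable map $x\mapsto u(x)\in\mathcal U$. Its error is
$$\mathrm{PEHE}(u)=\mathbb E\big[(\psi(u(X))-\mathrm{CATE}(X))^2\big].$$

**Definition 3.3.** The *floor* of a head on a population is
$$\mathrm{Floor}(\mathsf H,p)=\sup\{\mathrm{PEHE}(u):\ u(x)\in\Gamma(Q_x)\text{ for all }x\}.$$

This is the error left with unlimited data, unlimited hidden layers and exact optimization. Any guarantee of the form $\mathrm{PEHE}\le \text{constant}\times\text{excess risk}+\varepsilon$ must have $\varepsilon\ge\mathrm{Floor}(\mathsf H,p)$. Theorem 3.5 of [1] has this form with $\varepsilon=0$, for infinite-dimensional predictions.

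In the two main results, the infima range over convex heads with at most $m\ge1$ outputs.

**Theorem 3.4 (Heads fixed in advance).**
$$\inf_{\mathsf H}\ \sup_p\ \mathrm{Floor}(\mathsf H,p)\asymp m^{-2s}.$$
*The lower bound also holds for stable heads and for discrete heads. It holds even if $p$ is restricted to randomized trials without features.*

A Kaplan–Meier grid depends on the population, and so does a learned basis or decoder. To cover such choices, we exchange the infimum and the supremum.

**Theorem 3.5 (Heads tuned to the population).**
$$\sup_p\ \inf_{\mathsf H}\ \mathrm{Floor}(\mathsf H,p)\asymp m^{-2s-1}.$$
*The lower bound holds on a single randomized trial with $4m$ features. The upper bound is attained in expectation by a random convex head whose law does not depend on $p$.*

In the worst case, full knowledge of the population therefore gains exactly one factor of $m$, and randomization gains the same factor. Section 4 gives the lower bounds and Section 5 the upper bounds.

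## 4 Bounding the Floor from Below

### 4.1 Fixed heads

Risks are affine in the law of the observations, but the CATE is not. Perturbing the two hazards together, out of phase, produces curvature in any number of directions.

**Lemma 4.1.** *For every $N\ge1$ there are nonnegative measures $Q^\circ,Q_j^+,Q_j^-$ such that*
$$Q_\xi=Q^\circ+\sum_{j=1}^N\big[(2+\xi_j)Q_j^++(2-\xi_j)Q_j^-\big],\qquad \xi\in[-1,1]^N,$$
*belongs to $\mathcal Q$ and satisfies $Q_\xi(T=1)=1/2$. Its CATE $\theta(\xi)$ is smooth, and*
$$\nabla^2\theta\preceq-\rho I,\qquad \rho=cN^{-s-1}.$$

Integrating a loss against these measures writes its risk under $Q_\xi$ as
$$\ell_\xi=\ell^\circ+\sum_{j=1}^N\big[(2+\xi_j)\ell_j^++(2-\xi_j)\ell_j^-\big].\tag{1}$$
For a convex head, the functions $\ell^\circ,\ell_j^\pm$ are proper and convex. They are lower semicontinuous by Fatou's lemma.

**Lemma 4.2.** *Let $N=8m$. For every convex, stable or discrete head with at most $m$ outputs, there are $\xi,\xi'\in[-1,1]^N$ with $|\xi-\xi'|^2\ge N$ and $\Gamma(Q_\xi)\cap\Gamma(Q_{\xi'})\ne\emptyset$.*

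The proofs are in Appendices A.1 and A.2. By (1), a common minimizer $u$ is also a minimizer at the midpoint $\bar\xi=(\xi+\xi')/2$. Strong concavity gives
$$\theta(\bar\xi)-\tfrac12\big(\theta(\xi)+\theta(\xi')\big)\ge\rho|\xi-\xi'|^2/8\ge\rho N/8.$$
Hence $\psi(u)$ misses one of these three values of $\theta$ by at least $\rho N/16\ge cm^{-s}$. Taking the corresponding law as the population, with $X$ constant, proves the lower bound in Theorem 3.4.

**Remark 4.3.** The hard populations are randomized, so there is no imbalance between arms to correct. Estimating nuisance functions first does not help either. Suppose the outputs are computed in stages, each uniquely minimizing a loss that may depend on earlier outputs, and that the full output vector is continuous in $Q$. By induction on the stages, two laws with equal outputs share them with their midpoint. The proof for stable heads then applies, with $m$ the total number of outputs. This covers inverse-weighted and doubly robust procedures of that form.

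### 4.2 Tuned heads

For Theorem 3.5, one population must defeat all convex heads on average. We take $X=\xi$ with independent coordinates, each with density proportional to
$$e^{-\Phi(z)},\qquad \Phi(z)=\frac1{1-z^2},\qquad |z|<1.$$
Let $c_0=\mathbb E[(1+\Phi''(\xi_1))^2]$, a finite numerical constant.

**Theorem 4.4 (Variance left by a convex M-estimator).** *Let $N\ge4m$, and let $\ell^\circ,\ell_j^\pm$ be proper lower semicontinuous convex functions on $\mathbb R^m$. Suppose that (1) attains a finite minimum for each $\xi$, and let $u^\star(\xi)$ be its minimizer of least norm. If $\theta\in C^2([-1,1]^N)$ satisfies $\nabla^2\theta\preceq-\rho I$ with $\rho>0$, then every Borel function $\psi$ satisfies*
$$\mathbb E\big[(\theta(\xi)-\psi(u^\star(\xi)))^2\big]\ge\frac{\rho^2N}{16c_0}.$$

For example, every such minimizer leaves a fixed fraction of the variance of $|\xi|^2$ unexplained. No smoothness or conditioning of the losses is assumed.

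The difficulty is that $u^\star$ is nonlinear. Conditioning on it tilts the law of $\xi$ by a Hessian determinant, which could make $\theta$ concentrate. We show in Appendix A.3 that convexity bounds the curvature of this tilt outside at most $m$ coordinates.

Apply the theorem to the family of Lemma 4.1 with $N=4m$. Every convex head has floor at least $\rho^2N/(16c_0)\ge cm^{-2s-1}$ on this population. This proves the lower bound in Theorem 3.5.

Without convexity we obtain a weaker bound, proved in Appendix A.4.

**Proposition 4.5.** *For each $m$ there is a population on which every discrete head with $m$ outputs has floor at least $cm^{-2s-2}$.*

## 5 Multilevel Hazard Network

The heads below fit only the smoother of the two hazards. We describe first the case $\alpha\ge\beta$.

**Discretization of durations.** A *design* is a finite list of intervals $I_a\subset[0,1]$ with nonzero coefficients $w_a$. Intervals may overlap or repeat. We use two designs.

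- The *uniform design* has $K$ equal bins, each with coefficient $1$.
- The *multilevel design*, for $K=2^n$ with $n\ge1$, starts from the uniform one. For each $l=0,\dots,n-1$, we draw $K2^{-l}$ dyadic intervals of length $(K2^l)^{-1}$, independently and uniformly. Each drawn interval is added with coefficient $-4^l$, and its two halves are added with coefficient $4^l$.

The multilevel design has at most $7K$ intervals. The quantity $\omega=\sum_a|w_a||I_a|$ equals $1$ for the uniform design and $1+2\log_2K$ for the multilevel design.

**Model output.** For each arm $t$ and interval $I_a$, the network outputs the coefficients of a polynomial $q_{t,a}$ of degree at most $r=\lceil\max(\alpha,\beta)\rceil$.

**Survival probabilities.** Let $[\cdot]_0^M$ denote clipping to $[0,M]$. We set
$$\widehat\Lambda_t=\sum_aw_a\int_{I_a}q_{t,a},\qquad \widehat{\bar F}_t=\exp\big(-[\widehat\Lambda_t]_0^M\big),\qquad \psi=\widehat{\bar F}_1-\widehat{\bar F}_0.$$

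**Loss function parameterization.** An observation $(t,y,\delta)$ incurs the convex quadratic loss
$$L=\sum_a|w_a|\Big(\int_{I_a\cap[0,y]}q_{t,a}^2-2\delta\,\mathbf 1\{y\in I_a\}\,q_{t,a}(y)\Big).\tag{2}$$

**Smoother censoring.** If $\beta>\alpha$, replace $\delta$ in (2) by $(1-\delta)\mathbf 1\{y<1\}$, so that the polynomials fit $\mu_t$. Add one output $v_t$ per arm, with loss $(v_t-\mathbf 1\{y=1\})^2$. Since $\bar F_t(x,1)=R_t(x,1)\exp(\int_0^1\mu_t)$, we predict
$$\widehat{\bar F}_t=[v_t]_0^1\exp\big([\widehat\Lambda_t]_0^M\big).$$

Following [1], let $\mathrm{ER}_t(u)$ be the conditional excess risk in arm $t$, averaged over the marginal law of $X$.

**Theorem 5.1 (PEHE bound with finitely many outputs).** *For either design, every population and every predictor,*
$$\mathrm{PEHE}(u)\le C\omega\,\{\mathrm{ER}_0(u)+\mathrm{ER}_1(u)\}+\mathcal B,$$
*where $\mathcal B$ depends on the design and the population but not on $u$. For the uniform design, $\mathcal B\le CK^{-2s}$. For the multilevel design, $\mathbb E\mathcal B\le CK^{-2s-1}$, the expectation being over the design.*

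The proof is in Appendix B. Both excess risks vanish at a minimizer, so the floor is at most $\mathcal B$. The heads have at most $14(r+1)K+2$ outputs. For large $m$ we take $K\asymp m$, and for the remaining $m$ the link $\psi=0$ suffices. For each population, some realization of the multilevel design has $\mathcal B\le\mathbb E\mathcal B$. This completes the proofs of Theorems 3.4 and 3.5.

## 6 Benchmark

The population optimum of the SurvCaus loss can be computed exactly, so our comparison is analytic.

Take a grid $0=\tau_0<\dots<\tau_K=1$. In each arm, the head of [1] predicts a probability vector $(\sigma_1,\dots,\sigma_{K+1})$. An event in $(\tau_{k-1},\tau_k]$ costs $-\log\sigma_k$, and a censoring there costs $-\log\sum_{j>k}\sigma_j$. The predicted survival at the horizon is $\sigma_{K+1}$. In the coordinates $\sigma_1,\dots,\sigma_K$, this is a convex head with $2K$ outputs.

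**Proposition 6.1.** *On the regular grid, this head has floor at most $M^4K^{-2}$ on every population. If $\lambda_0=\lambda_1=\mu_1=1$ and $\mu_0=0$, the true CATE is zero, but on every grid the minimizer predicts*
$$e^{-1}\Big(\prod_{k=1}^K\cosh(\tau_k-\tau_{k-1})-1\Big)\ge\frac1{2eK}.$$

The proof is in Appendix C. With ten bins, an ineffective treatment thus appears to raise survival by at least $1.8$ percentage points. A quantile grid cannot remove this error, and interpolation does not change the prediction at the horizon.

| Head | Bounded hazards | Lipschitz hazards | General case |
|---|---|---|---|
| SurvCaus, best grid | $m^{-2}$ | $m^{-2}$ | $m^{-2}$ |
| Best fixed convex head | $m^{-2}$ | $m^{-6}$ | $m^{-2s}$ |
| Best tuned or random convex head | $m^{-3}$ | $m^{-7}$ | $m^{-2s-1}$ |

*Table 1: Exact orders of the worst-case floor with $m$ outputs, in expectation for random heads.*

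## 7 Conclusion and discussion

Under unknown censoring, no convex loss with finitely many outputs recovers the CATE on all populations, even at a single horizon. A floor of $\varepsilon$ requires on the order of $\varepsilon^{-1/(2s)}$ outputs for a fixed head, and $\varepsilon^{-1/(2s+1)}$ for a tuned one. SurvCaus is rate-optimal among fixed heads when the hazards are merely bounded, but it does not benefit from smoothness.

These are population results. They do not determine the best $m$ at a given sample size, and our constructions use knowledge of $\alpha$ and $\beta$. The population in the tuned lower bound has a number of features proportional to $m$, and tuning may gain more when there are few features. Losses that couple several individuals, such as the Cox partial likelihood, fall outside Definition 3.2. We have not determined whether Proposition 4.5 is sharp.

## A Details for Section 4

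### A.1 Proof of Lemma 4.1

Fix a smooth function $\varphi$ with compact support in $(0,1)$ and $\int(\varphi')^2=1$. Let $h=1/N$ and $I_j=((j-1)h,jh)$. For a small $\epsilon>0$, independent of $N$, put
$$A_j(y)=\epsilon h^{\alpha+1}\varphi(y/h-j+1),\qquad B_j(y)=\epsilon h^{\beta+1}\varphi'(y/h-j+1).$$
For $\xi\in[-2,2]^N$, let $A_\xi=\sum_j\xi_jA_j$ and $B_\xi=\sum_j\xi_jB_j$. Define
$$\lambda^\xi=1+\frac{A_\xi'}{1-A_\xi-B_\xi},\qquad \mu^\xi=1+\frac{B_\xi'}{1-A_\xi-B_\xi}.$$
Under $Q_\xi$, the treatment is a fair coin, arm $1$ has these hazards, and both hazards of arm $0$ equal $1$.

**Smoothness.** On $I_j$ we have $\lambda^\xi-1=\epsilon h^\alpha\chi(y/h-j+1)$, where
$$\chi=\frac{\xi_j\varphi'}{1-\epsilon\xi_j(h^{\alpha+1}\varphi+h^{\beta+1}\varphi')}.$$
This function has compact support in $(0,1)$. For small $\epsilon$, each of its derivatives is bounded uniformly in $h$ and $\xi_j$. Thus the $i$-th derivative of $\lambda^\xi-1$ is bounded by $C\epsilon h^{\alpha-i}$ for $0\le i\le\lceil\alpha\rceil$.

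If $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the increments of the $k$-th derivative are at most
$$C\epsilon h^{\alpha-k}\min(1,|y-z|/h)\le C\epsilon|y-z|^{\alpha-k}.$$
So $\lambda^\xi\in\Sigma_\alpha$ for small $\epsilon$. The same argument gives $\mu^\xi\in\Sigma_\beta$.

**Affine structure.** Integrating $\lambda^\xi+\mu^\xi$ gives $R^\xi(y)=e^{-2y}(1-A_\xi-B_\xi)$. The event and censoring densities in arm $1$ are therefore
$$R^\xi+e^{-2y}A_\xi'\qquad\text{and}\qquad R^\xi+e^{-2y}B'_\xi,$$
and the mass at the horizon is $e^{-2}$.

On $\mathcal O_j=\{T=1,\ Y^c\in I_j\}$, the measure $Q_\xi$ is thus an affine function of $\xi_j$ alone. Outside these sets it does not depend on $\xi$, and we call that part $Q^\circ$. Let $Q_j^\pm$ be the restriction of $\frac14Q_{\pm2e_j}$ to $\mathcal O_j$, where $e_j$ is the $j$-th basis vector. Affine interpolation between $\xi_j=-2$ and $\xi_j=2$ gives the stated decomposition.

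**Curvature.** The CATE is $\theta(\xi)=e^{-1}(e^{-G(\xi)}-1)$, where $G(\xi)=\sum_jg(\xi_j)$ and
$$g(z)=\int_{I_1}\frac{zA_1'}{1-zA_1-zB_1}\,dy.$$
The integral of $zA_1'/(1-zA_1)$ over $I_1$ is zero, because $A_1$ vanishes at both ends. Subtracting it and rescaling gives
$$g(z)=\kappa z^2\int_0^1\frac{(\varphi')^2}{(1-z\epsilon h^{\alpha+1}\varphi)(1-z\epsilon h^{\alpha+1}\varphi-z\epsilon h^{\beta+1}\varphi')},\qquad \kappa=\epsilon^2h^{s+1}.$$
As $\epsilon\to0$, the last integral tends to $1$ in $C^2([-1,1])$, uniformly in $h\le1$. For small $\epsilon$ we therefore have $g(0)=g'(0)=0$ and $\kappa\le g''\le3\kappa$ on $[-1,1]$.

Since $N\kappa\le\epsilon^2$, it follows that $0\le G\le3\epsilon^2/2$ and $|\nabla G|^2\le9\epsilon^2\kappa$ on $[-1,1]^N$. Hence, for small $\epsilon$,
$$-\nabla^2\theta=e^{-1-G}\big(\nabla^2G-\nabla G\nabla G^\top\big)\succeq e^{-1-3\epsilon^2/2}(1-9\epsilon^2)\kappa I\succeq\frac\kappa4I.$$
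Take $\rho=\kappa/4$. ∎

### A.2 Proof of Lemma 4.2

**Convex heads.** Let $u$ minimize (1) at $\xi=0$. Set each function $\ell^\circ,\ell_j^\pm$ to $+\infty$ outside the intersection of their domains. This changes no $\ell_\xi$, and the functions now share one nonempty convex domain.

For proper convex functions whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials [26, Theorem 23.8]. So there are subgradients $v^\circ,v_j^\pm$ at $u$ with
$$v^\circ+2\sum_j(v_j^++v_j^-)=0.$$
It follows that $u$ minimizes $\ell_\xi$ throughout the symmetric polytope
$$\Big\{\xi\in[-1,1]^N:\ \sum_j\xi_j(v_j^+-v_j^-)=0\Big\}.$$
This polytope has at most $m$ equality constraints, so a vertex $\xi$ has at least $N-m$ coordinates equal to $\pm1$. With $\xi'=-\xi$, we get $|\xi-\xi'|^2\ge4(N-m)\ge N$.

**Stable heads.** For $z$ in the unit sphere of $\mathbb R^{m+1}$, split $[0,1]$ into consecutive intervals of lengths $z_i^2$. Consider the step function equal to $\operatorname{sign}(z_i)$ on the $i$-th interval, and let $\xi_j(z)$ be its average over $I_j$. The map $z\mapsto\xi(z)$ is continuous and odd. There are at most $m$ breakpoints, so at least $N-m$ coordinates equal $\pm1$.

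By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^m$ takes equal values at some antipodal pair. Applied to $z\mapsto\gamma(Q_{\xi(z)})$, it gives a common minimizer for $\xi(z)$ and $-\xi(z)$.

**Discrete heads.** Some output is optimal at $2^{N-m}$ or more vertices of the cube. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}=2^Ne^{-m}<2^{N-m}$ vertices. Two of the vertices sharing that output therefore differ in more than $N/4$ coordinates. Their squared distance exceeds $N$. ∎

### A.3 Proof of Theorem 4.4

In Steps 1 to 3, we assume that all the functions in (1) are finite and smooth, and that $\ell^\circ$ is strongly convex. Step 4 removes these assumptions.

**Step 1: The conditional law.** Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, independent of $\xi$. For $\sigma>0$, set
$$\hat u=\arg\min_u\{\ell_\xi(u)-\sigma\langle\zeta,u\rangle\}.$$
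By strong convexity, $\nabla\ell_\xi$ is a diffeomorphism of $\mathbb R^m$, and $\nabla\ell_\xi(\hat u)=\sigma\zeta$. A change of variables shows that, given $\hat u=u$, the density of $\xi$ is proportional to $e^{-V}$, where
$$V(\xi)=\sum_j\Phi(\xi_j)+\frac{|\nabla\ell_\xi(u)|^2}{2\sigma^2}-\log\det H_\xi,\qquad H_\xi=\nabla^2\ell_\xi(u).\tag{3}$$
Here the derivatives of $\ell_\xi$ are taken in $u$. The last two terms of (3) are smooth in $\xi$ on the closed cube. We now fix $u$ and write $\mathbb E_u$ for the conditional expectation.

**Step 2: A subspace of small curvature.** Put $H_j^\pm=\nabla^2\ell_j^\pm(u)\succeq0$ and
$$\bar H=\nabla^2\ell^\circ(u)+\sum_j(H_j^++H_j^-),\qquad a_j=\operatorname{tr}\big(\bar H^{-1}(H_j^++H_j^-)\big).$$
Then $H_\xi\succeq\bar H\succ0$ and $\sum_ja_j\le m$. In particular, at most $m$ of the $a_j$ exceed $1$. The subspace
$$E=\Big\{w\in\mathbb R^N:\ \sum_jw_j(\nabla\ell_j^+-\nabla\ell_j^-)(u)=0,\ \ w_j=0\text{ whenever }a_j>1\Big\}$$
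does not depend on $\xi$, and $\dim E\ge N-2m\ge N/2$.

The middle term of (3) is constant along $E$. With $S_j^\pm=H_\xi^{-1/2}H_j^\pm H_\xi^{-1/2}$, we thus have, for $w\in E$,
$$w^\top\nabla^2V\,w=\sum_j\Phi''(\xi_j)w_j^2+\operatorname{tr}\Big[\Big(\sum_jw_j(S_j^+-S_j^-)\Big)^2\Big].$$
Index the pairs $(j,\pm)$ by $k$, and write $z_k=\pm w_j$. We have $\operatorname{tr}(S_kS_l)\ge0$ and $\sum_lS_l\preceq I$. Using $z_kz_l\le(z_k^2+z_l^2)/2$, the trace term satisfies
$$\sum_{k,l}z_kz_l\operatorname{tr}(S_kS_l)\le\sum_kz_k^2\operatorname{tr}\Big(S_k\sum_lS_l\Big)\le\sum_kz_k^2\operatorname{tr}S_k\le\sum_ja_jw_j^2\le|w|^2.$$

Let $\Pi$ be the orthogonal projector onto $E$. Put $W=\Pi\,\nabla^2V\,\Pi$ and $D=\operatorname{diag}(1+\Phi''(\xi_j))$. Since $\Phi''\ge0$, we have shown that $0\preceq W\preceq\Pi D\Pi$. This also gives $\operatorname{tr}(W^2)\le\operatorname{tr}(WD)\le\|W\|_F\|D\|_F$. Hence
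$$0\preceq W\preceq\Pi D\Pi,\qquad \|W\|_F\le\|D\|_F.\tag{4}$$

**Step 3: A second-order information bound.** Let $\partial_i$ denote differentiation in $\xi$ along $\Pi e_i$. Write $V_i=\partial_iV$ and $V_{ij}=\partial_i\partial_jV=W_{ij}$. Integration by parts gives
$$\mathbb E_u[\partial_if]=\mathbb E_u[V_if].\tag{5}$$
There are no boundary terms for the functions used below. They and their derivatives grow at most polynomially in the $\Phi(\xi_j)$, while the density decays exponentially in these quantities.

Define $Z=\sum_i(V_i^2-V_{ii})$. Applying (5) to $fV_i$ and then to $\partial_if$ yields
$$\mathbb E_u[fZ]=\sum_i\mathbb E_u[V_i\,\partial_if]=\sum_i\mathbb E_u[\partial_i^2f].\tag{6}$$
For $f=\theta-\psi(u)$, this gives
$$\mathbb E_u[(\theta-\psi(u))Z]=\mathbb E_u\operatorname{tr}(\Pi\,\nabla^2\theta\,\Pi)\le-\rho N/2.\tag{7}$$

It remains to bound $\mathbb E_uZ^2$. The first equality of (6), with $f=Z$, gives
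$$\mathbb E_uZ^2=\sum_{i,j}\mathbb E_u\big[2V_iV_jV_{ij}-V_j\,\partial_iV_{ij}\big].$$
Applying (5) to $V_jV_{ij}$ gives $\mathbb E_u[V_j\,\partial_iV_{ij}]=\mathbb E_u[V_iV_jV_{ij}-V_{ij}^2]$. Therefore
$$\mathbb E_uZ^2=\mathbb E_u\|W\|_F^2+\mathbb E_u\sum_{i,j}V_iV_jW_{ij}.$$
Set $J(u)=\mathbb E_u\|D\|_F^2$. The vector $(V_i)_i=\Pi\nabla V$ lies in $E$. So (4) and the Cauchy–Schwarz inequality give
$$\mathbb E_uZ^2\le J(u)+\mathbb E_u\sum_iD_{ii}V_i^2\le J(u)+J(u)^{1/2}\Big(\sum_i\mathbb E_uV_i^4\Big)^{1/2}.$$
Applying (5) to $V_i^3$ gives $\mathbb E_uV_i^4=3\,\mathbb E_u[V_i^2V_{ii}]$. By Cauchy–Schwarz, $\mathbb E_uV_i^4\le9\,\mathbb E_uV_{ii}^2$. Summing over $i$ and using (4), we get $\sum_i\mathbb E_uV_i^4\le9J(u)$. Thus $\mathbb E_uZ^2\le4J(u)$.

Together with (7), this shows that
$$\mathbb E_u[(\theta-\psi(u))^2]\ge\frac{\rho^2N^2}{16J(u)}.$$
Finally, $\mathbb EJ(\hat u)=c_0N$, so Jensen's inequality gives
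$$\mathbb E[(\theta(\xi)-\psi(\hat u))^2]\ge\frac{\rho^2N}{16c_0}.\tag{8}$$

**Step 4: General convex functions.** For bounded continuous $\psi$, inequality (8) is preserved under almost sure limits of $\hat u$. Its right side does not depend on $\sigma$ or on the losses. We take four limits in turn.

1. Let $\sigma\to0$. Then (8) holds for the unperturbed minimizer in the smooth, strongly convex case.
2. Suppose that $\ell^\circ,\ell_j^\pm$ are finite and convex, and fix $\nu>0$. Their mollifications are smooth and convex, and converge locally uniformly. After adding $\nu|u|^2$, strong convexity makes the minimizers converge. So (8) holds for the minimizer of $F=\ell_\xi+\nu|\cdot|^2$.
3. In the general case, replace each of $\ell^\circ,\ell_j^\pm$ by its Moreau envelope $\inf_v\{\ell(v)+k|u-v|^2\}$. The resulting objectives $F_k$ are finite and strongly convex, and they increase pointwise to $F$. Their minimizers $u_k$ satisfy $F_i(u_k)\le\min F$ for $i\le k$. Hence they are bounded, and every limit point minimizes $F$. So they converge to the unique minimizer of $F$, which again satisfies (8).
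4. Let $\nu\to0$. The minimizer of $\ell_\xi+\nu|\cdot|^2$ converges to the least-norm minimizer $u^\star(\xi)$.

These limits also show that $u^\star$ is measurable. For a Borel link $\psi$, clipping to the range of $\theta$ can only decrease the error. The clipped link is a limit of bounded continuous functions in $L^2$ of the law of $u^\star(\xi)$. So the bound holds for every Borel $\psi$. ∎

### A.4 Proof of Proposition 4.5

Use Lemma 4.1 with $N=m+2$, and let $X=\xi$ be uniform on the cube. Select the first minimizer in a fixed order. By (1), the set $\mathcal K_u$ on which $u$ is selected is convex.

Put $f=-\theta$ and $a=\rho/288$. For each nonempty $\mathcal K_u$, let $\xi_u$ minimize $f$ on its closure, and set
$$b=a-\psi(u)-f(\xi_u),\qquad \mathcal S_u=\{\xi\in\overline{\mathcal K}_u:\ f(\xi)-f(\xi_u)\le b\}.$$
Call $\xi\in\mathcal K_u$ *accurate* if $|\theta(\xi)-\psi(u)|<a$. This is equivalent to $b-2a<f(\xi)-f(\xi_u)<b$.

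If $b\le\rho N/36$, strong convexity places $\mathcal S_u$ in a ball of squared radius $N/18$. That ball has volume at most $(2\pi e/18)^{N/2}\le1$. The accurate points in all such cells therefore have probability at most $2^{m-N}=1/4$.

If $b>\rho N/36$, contract $\mathcal S_u$ towards $\xi_u$ by the factor $1-2a/b$. By convexity, the image lies in $\mathcal S_u$ and contains no accurate point. So accurate points fill at most a fraction $1-(1-2a/b)^N\le2Na/b\le1/4$ of the volume of $\mathcal K_u$.

Accurate points thus have probability at most $1/2$, and the floor is at least $a^2/2\ge cm^{-2s-2}$. ∎

## B Details for Section 5

We prove Theorem 5.1. Fix $x$ and $t$, and drop them from the notation. Let $f$ be the fitted hazard, so that $f=\lambda$ if $\alpha\ge\beta$ and $f=\mu$ otherwise. Put $\Lambda=\int_0^1f$, and note that $e^{-2M}\le R\le1$.

**One interval.** For an interval $I$ of length $h$, the expectation of the bracket in (2) is $\int_I(q^2-2qf)R$. Its minimizer $q_I$ is the projection of $f$ onto the polynomials of degree at most $r$ in $L^2(I,R\,dy)$. The excess risk of $q$ is $\int_I(q-q_I)^2R$.

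Taylor's theorem gives a polynomial of degree at most $r$ within $Ch^{\max(\alpha,\beta)}$ of $f$ on $I$. When this exponent is zero, the zero polynomial suffices.

The function $1/R(y)=\exp\int_0^y(\lambda+\mu)$ lies in a fixed Hölder ball of order $1+\min(\alpha,\beta)$. So there is a polynomial $P$, of degree at most $\lceil\min(\alpha,\beta)\rceil\le r$, within $Ch^{1+\min(\alpha,\beta)}$ of $1/R$ on $I$. Orthogonality and the Cauchy–Schwarz inequality give
$$\Big|\int_I(f-q_I)\Big|=\Big|\int_I(f-q_I)\Big(\frac1R-P\Big)R\Big|\le Ch\cdot h^{\max(\alpha,\beta)}\,h^{1+\min(\alpha,\beta)}=Ch^{s+1}.\tag{9}$$

Write $\Lambda^\star=\sum_aw_a\int_{I_a}q_{I_a}$ for the value of $\widehat\Lambda$ at the minimizer.

**Uniform design.** Summing (9) over the $K$ bins gives $|\Lambda^\star-\Lambda|\le CK^{-s}$.

**Multilevel design.** For a dyadic interval $I$ with halves $I'$ and $I''$, put
$$d_I=\int_{I'}q_{I'}+\int_{I''}q_{I''}-\int_Iq_I.$$
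By (9), $|d_I|\le C|I|^{s+1}$.

Level $l$ adds $K2^{-l}$ independent copies of $4^ld_I$, with $I$ uniform among $K2^l$ intervals. Its mean contribution is therefore the sum of $d_I$ over all those intervals. These sums telescope, so $\mathbb E\Lambda^\star$ is the value given by the uniform design with $K^2$ bins. Hence
$$|\mathbb E\Lambda^\star-\Lambda|\le CK^{-2s}.$$
By independence, and since $s\ge1$,
$$\operatorname{Var}\Lambda^\star\le C\sum_{l=0}^{n-1}K2^{-l}\,16^l\,(K2^l)^{-2s-2}=CK^{-2s-1}\sum_{l=0}^{n-1}2^{l(1-2s)}\le2CK^{-2s-1}.$$
As $4s\ge2s+1$, we obtain $\mathbb E[(\Lambda^\star-\Lambda)^2]\le CK^{-2s-1}$, uniformly in $x$ and $t$.

**From excess risk to PEHE.** For arbitrary outputs $q_a$, the Cauchy–Schwarz inequality gives
$$(\widehat\Lambda-\Lambda^\star)^2\le\omega\,e^{2M}\sum_a|w_a|\int_{I_a}(q_a-q_{I_a})^2R.$$
The sum on the right is the conditional excess risk of (2). When $\beta>\alpha$, the additional output contributes the excess risk $(v-R(1))^2$.

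The clipped survival prediction is a $C$-Lipschitz function of $\widehat\Lambda$ and, when present, of $v$. It equals $\bar F(1)$ at $\widehat\Lambda=\Lambda$ and $v=R(1)$. Squaring, summing over the arms and averaging over $X$ proves the stated inequality with
$$\mathcal B=C\sum_{t=0,1}\mathbb E_X\big[(\Lambda_t^\star(X)-\Lambda_t(X))^2\big].$$
The bounds on $\mathcal B$ follow from the two design estimates and Fubini's theorem. ∎

## C Details for Section 6

We prove Proposition 6.1. Fix $x$ and an arm, and let $\Delta_k=\tau_k-\tau_{k-1}$. Since $R(1)>0$, a finite risk requires $\sigma_{K+1}>0$. We may therefore use the coordinates $\pi_k=\sigma_k/\sum_{j\ge k}\sigma_j\in[0,1)$, in which $\sigma_{K+1}=\prod_k(1-\pi_k)$.

With $P_k=\int_{\tau_{k-1}}^{\tau_k}\lambda R$, the risk is
$$-\sum_{k=1}^K\Big[P_k\log\pi_k+\big(R(\tau_{k-1})-P_k\big)\log(1-\pi_k)\Big].$$
Its unique minimizer is
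$$\pi_k=\frac{P_k}{R(\tau_{k-1})}=\int_{\tau_{k-1}}^{\tau_k}\lambda(y)\exp\Big(-\int_{\tau_{k-1}}^y(\lambda+\mu)\Big)dy.$$

The true conditional event probability $\pi_k^\star$ is the same integral with $\mu$ omitted, and $\bar F(1)=\prod_k(1-\pi_k^\star)$. We have $0\le\pi_k^\star-\pi_k\le M^2\Delta_k^2$, so
$$0\le\sigma_{K+1}-\bar F(1)\le M^2\sum_k\Delta_k^2.$$
On the regular grid, the errors of both arms lie in $[0,M^2/K]$. This proves the first claim.

For the second claim, arm $0$ is uncensored and its prediction is exactly $e^{-1}$. In arm $1$,
$$1-\pi_k=\tfrac12(1+e^{-2\Delta_k})=e^{-\Delta_k}\cosh\Delta_k.$$
This gives the stated formula. Finally, $\prod_k\cosh\Delta_k\ge1+\frac12\sum_k\Delta_k^2\ge1+\frac1{2K}$. ∎
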